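\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Weak Sharp Minima on Complete Riemannian Manifolds: a Necessary and Sufficient Condition for Termination of the Proximal Point Method in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the termination time of the proximal point method for a convex function with weak sharp minima on a complete Riemannian manifold, with no assumption on curvature, topology or starting point. With constant parameter $\lambda$, modulus $\alpha$ and initial distance $D$ to the solution set, the method stops within $\lceil 4\lambda D/\alpha\rceil$ iterations, and $4$ cannot be replaced by a number smaller than $2$. For variable parameters we determine exactly when a curvature-free bound linear in $D/\alpha$ exists: the ratios of each step size to the accumulated step size must be square summable.
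\end{abstract}

\section{Introduction}
Let $M$ be a complete Riemannian manifold and $f:M\to\mathbb{R}\cup\{+\infty\}$ a proper, lower semicontinuous, convex function. We are concerned with the problem
\begin{equation}\label{eq:P}
\min f(p)\qquad\text{s.t. } p\in M,
\end{equation}
whose solution set $U$ is assumed nonempty. Given $p^0\in M$ and positive parameters $\lambda_k$, the proximal point method chooses
\begin{equation}\label{eq:prox}
p^{k+1}\in\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}\,d^2(p,p^k)\Big\},\qquad k=0,1,\dots,
\end{equation}
where $d$ is the Riemannian distance. The step sizes and the time elapsed after $n$ iterations are
\[
\tau_k:=1/\lambda_k,\qquad T_n:=\tau_0+\dots+\tau_{n-1},\qquad T_0:=0 .
\]
Ferreira and Oliveira \cite{FO} introduced the method on Hadamard manifolds and proved its convergence when $T_n\to+\infty$.

In linear spaces, finite termination goes back to Rockafellar \cite{Rock} for a sharp minimizer, and to Ferris \cite{Ferris} for weak sharp minima, that is, when $f\ge\min f+\alpha d_U$ for some $\alpha>0$; see also \cite{BF}. For a constant parameter the Euclidean iteration count is at most $\lceil\lambda d_U(p^0)/\alpha\rceil$; see P\u{a}tra\c{s}cu and Irofti \cite{PI} and their references. Li et al.\ \cite{LMWY} developed weak sharp minima on manifolds. Building on that work, Bento and Cruz Neto \cite{BC} proved that \eqref{eq:prox} terminates when $M$ is a Hadamard manifold, $f$ is real valued with weak sharp minima, and $0<\lambda_-\le\lambda_k\le\lambda_+$. They give no iteration count. Wang et al.\ \cite{WLLY} obtained finite termination for inexact methods and monotone vector fields, and Nguyen \cite{Nguyen} treated variational inequalities and bounded the number of exact iterations. Both papers keep the Hadamard assumption.

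Positive curvature has been allowed in convergence results of other kinds. Bento et al.\ \cite{BCO} rely on the Kurdyka--\L ojasiewicz inequality, and \cite{EN,KK} replace $d^2$ by a penalty adapted to an upper curvature bound. Mart\'{\i}nez-Rubio et al.\ \cite{MRP} prove rates for \eqref{eq:prox} on a ball around a solution, in a uniquely geodesic manifold with curvature bounded on both sides. In their setting, as on Hadamard manifolds, the iterates never move away from the solution. On a general manifold they can. The classical descent argument still gives termination (Proposition~\ref{pr:classical}), but with a count that is quadratic in $\lambda d_U(p^0)/\alpha$.

In this paper we remove the Hadamard assumption from the theorem of \cite{BC} and obtain a linear bound. We ask for a constant $C$, depending on the parameters only, such that on every complete manifold
\begin{equation}\label{eq:linear}
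\alpha T_n\ge C\,d_U(p^0)\quad\Longrightarrow\quad p^n\in U .
\end{equation}
Theorem~\ref{th:main} shows that such a constant exists \emph{if and only if}
\begin{equation}\label{eq:Theta}
\Theta:=\sum_{k=0}^{\infty}\theta_k^2<+\infty,\qquad\text{where }\ \theta_k:=\frac{\tau_k}{T_{k+1}} .
\end{equation}
This covers all parameters allowed in \cite{BC}: if $\lambda_k\ge\lambda_->0$, one can take $C=4\lambda_0/\lambda_-$. For constant parameters the best $C$ lies between $2$ and $4$. On Hadamard manifolds $C=1$ works for all parameters, so the restriction \eqref{eq:Theta} is caused by positive curvature. It fails, for example, when $\lambda_k$ decreases geometrically. To our knowledge, both the curvature-free linear termination bound and the criterion \eqref{eq:Theta} are new.

The sufficiency proof borrows two ideas. The first is the comparison of a proximal step with the gradient flow, by which Muratori and Savar\'e \cite{MS} obtained curvature-free error estimates for the implicit Euler scheme. Their estimate grows with time and involves the initial slope. The second is the Lyapunov function $d^2+2tf+t^2\|\nabla f\|^2$ from the Hilbert space theory of gradient flows \cite{Brezis}; the corresponding sharp Euclidean estimate for proximal steps is in \cite{GY}. We show that the decrease of this function absorbs the comparison error, up to a factor $1+O(\theta_k^2)$ per step. For necessity we build a metric in which each step is diverted sideways through a short cut, and the displacements add up.

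The paper is arranged as follows. Section~\ref{sec2} collects the facts on Riemannian geometry and convexity that we need. Section~\ref{sec3} contains the key estimate, the counterexamples and the main theorem. Section~\ref{sec4} closes with some comments.

\section{Notation and terminology}\label{sec2}

\subsection{Preliminaries on Riemannian geometry}
The facts in this subsection are standard; see \cite{doCarmo,Sakai}. \emph{All manifolds are smooth, connected, complete and finite dimensional.} By the Hopf--Rinow theorem, closed bounded sets are compact and any two points are joined by a minimal geodesic. We write $B(c,r)$ and $\bar B(c,r)$ for open and closed balls, and $d_U(p):=\inf_{u\in U}d(p,u)$. When the minimal geodesic $\gamma:[0,1]\to M$ from $b$ to $a$ is unique, we put $\exp_b^{-1}a:=\gamma'(0)$. We use Whitehead's theorem on convex neighbourhoods in the following form.

\begin{theorem}\label{th:white}
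For each compact set $K\subset M$ there is $\varepsilon>0$ such that, for every $c\in K$, the ball $B=B(c,\varepsilon)$ has these properties. Any two points of $B$ are joined by a unique minimal geodesic, and it lies in $B$. The function $d^2$ is smooth on $B\times B$, and the gradient of $d^2(\cdot,a)$ at $b$ is $-2\exp_b^{-1}a$. The function $d^2(\cdot,c)$ is convex along geodesics in $B$.
\end{theorem}

A \emph{Hadamard manifold} is a complete, simply connected manifold of nonpositive sectional curvature. There the above properties hold with $B=M$, and the distance to a closed convex set is convex along geodesics \cite[Corollary II.2.5]{BH}. On any manifold, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:young}
d^2(a,b)\le\frac{d^2(a,c)}{s}+\frac{d^2(c,b)}{1-s},\qquad a,b,c\in M,\quad 0<s<1 .
\end{equation}

\subsection{Convexity on complete manifolds}
We call $f:M\to\mathbb{R}\cup\{+\infty\}$ \emph{convex} if any $p,q\in\dom f$ are joined by at least one minimal geodesic $\gamma:[0,1]\to M$ such that
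\begin{equation}\label{eq:convex}
f(\gamma(s))\le(1-s)f(p)+sf(q),\qquad 0\le s\le1 .
\end{equation}
This includes real-valued functions that are convex along all geodesics, and it also allows constrained problems on compact manifolds. \emph{From now on $f$ is convex and lower semicontinuous, attains its minimum, and is normalized by $\min f=0$.} Then $U$ is closed, and for $a\in M$ and $\tau>0$ the set
\[
J_\tau(a):=\argmin_{p\in M}\Big\{f(p)+\frac{d^2(p,a)}{2\tau}\Big\}
\]
is a nonempty subset of $\dom f$, by the Hopf--Rinow theorem. It may contain several points. We say that $\sigma\ge0$ is a \emph{slope bound} at $p$ if
\[
f(p)\le f(q)+\sigma\,d(p,q),\qquad q\in M .
\]

\begin{proposition}\label{pr:basic}
Let $b\in J_\tau(a)$ and $\sigma=d(a,b)/\tau$. Then:
\begin{itemize}
\item[i)] $\sigma$ is a slope bound at $b$;
\item[ii)] $f(b)+\tau\sigma^2\le f(a)$;
\item[iii)] if $\bar\sigma$ is a slope bound at $a$, then $\sigma\le\bar\sigma$ and $f(a)-f(b)\le\tau\bar\sigma^2$;
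\item[iv)] if $c\in\dom f$ and $a,b$ lie in a ball $B(c,\varepsilon)$ with the properties in Theorem~\ref{th:white}, then
\begin{align}
\langle\exp_b^{-1}a,\exp_b^{-1}c\rangle&\le\tau\big(f(c)-f(b)\big),\label{eq:vi}\\
d^2(b,c)&\le d^2(a,c)+2\tau\big(f(c)-f(b)\big).\label{eq:local}
\end{align}
\end{itemize}
\end{proposition}
\begin{proof}
Let $q\in\dom f$ and let $\gamma$ join $b$ to $q$ as in \eqref{eq:convex}. By minimality of $b$,
\begin{equation}\label{eq:var}
f(b)-f(q)\le\frac{d^2(a,\gamma(s))-d^2(a,b)}{2\tau s},\qquad 0<s\le1 .
\end{equation}
Inserting $d(a,\gamma(s))\le d(a,b)+s\,d(b,q)$ and letting $s\to0$ gives i). Item ii) is trivial if $f(a)=+\infty$. Otherwise take $q=a$, so that $d(a,\gamma(s))=(1-s)d(a,b)$, and let $s\to0$. Item iii) follows from $\tau\sigma^2\le f(a)-f(b)\le\bar\sigma\tau\sigma$. Taking $q=c$ and $s\to0$ in \eqref{eq:var} gives \eqref{eq:vi}. Finally, convexity of $d^2(\cdot,c)$ yields $d^2(a,c)\ge d^2(b,c)-2\langle\exp_b^{-1}c,\exp_b^{-1}a\rangle$, and \eqref{eq:local} follows.
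\end{proof}

Inequality \eqref{eq:local} can fail when $c$ is far from $a$. The next proposition provides an auxiliary point for which a similar inequality holds globally. It is a consequence of the evolution variational inequality for the gradient flow of $f$ (see \cite{MS}). We include a direct proof.

\begin{proposition}\label{pr:flow}
Let $\sigma$ be a slope bound at $p$ and let $t>0$. There is $\tilde p\in M$ such that
\[
d^2(\tilde p,q)\le d^2(p,q)+2t\big(f(q)-f(p)\big)+t^2\sigma^2\qquad\text{for all }q\in\dom f .
\]
\end{proposition}
\begin{proof}
For $m\ge1$ put $h=t/m$ and $a_0=p$, and choose $a_{i+1}\in J_h(a_i)$ for $0\le i<m$. By induction and Proposition~\ref{pr:basic} i), iii), the number $\sigma$ is a slope bound at each $a_i$, and
\begin{equation}\label{eq:small}
d(a_i,a_{i+1})\le h\sigma,\qquad f(a_i)-f(a_{i+1})\le h\sigma^2 .
\end{equation}
So all $a_i$ lie in $\bar B(p,t\sigma)$. Let $\tilde p$ be a cluster point of the end points $a_m$ as $m\to\infty$.

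Fix $q\in\dom f$. Put $R=d(p,q)+t\sigma$, and let $\varepsilon$ be given by Theorem~\ref{th:white} for $K=\bar B(q,R)$. Fix $s\in(0,1)$ with $sR<\varepsilon/2$, and take $m$ so large that $h\sigma<\varepsilon/2$. For $i<m$ let $c=\gamma(s)$, where $\gamma$ joins $a_i$ to $q$ as in \eqref{eq:convex}. Then $c\in K\cap\dom f$ and $a_i,a_{i+1}\in B(c,\varepsilon)$. By \eqref{eq:local}, \eqref{eq:convex} and \eqref{eq:small},
\[
d^2(a_{i+1},c)\le s^2d^2(a_i,q)+2hs\big(f(q)-f(a_i)\big)+2h^2\sigma^2 .
\]
Since $d(c,q)=(1-s)d(a_i,q)$, inequality \eqref{eq:young} gives
\[
d^2(a_{i+1},q)\le d^2(a_i,q)+2h\big(f(q)-f(a_i)\big)+2h^2\sigma^2/s .
\]
Summing over $i$ and using $f(a_i)\ge f(p)-ih\sigma^2$, we get
\[
d^2(a_m,q)\le d^2(p,q)+2t\big(f(q)-f(p)\big)+t^2\sigma^2+2th\sigma^2/s .
\]
As $s$ does not depend on $m$, the last term tends to zero.
\end{proof}

\section{Proximal Point and Weak Sharp Minima without Curvature Assumptions}\label{sec3}
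In this section $\{p^k\}$ is any sequence satisfying \eqref{eq:prox}, that is, $p^{k+1}\in J_{\tau_k}(p^k)$. Choose $u\in U$ with $d(p^0,u)=d_U(p^0)$ and write
\[
d_k:=d(p^k,u),\qquad f_k:=f(p^k),\qquad\sigma_{k+1}:=\frac{d(p^k,p^{k+1})}{\tau_k},\qquad\Theta_n:=\sum_{k=0}^{n-1}\theta_k^2 .
\]
By Proposition~\ref{pr:basic}, for $k\ge1$ the number $\sigma_k$ is a slope bound at $p^k$, and
\begin{equation}\label{eq:descent}
\sigma_{k+1}\le\sigma_k,\qquad f_{k+1}+\tau_k\sigma_{k+1}^2\le f_k .
\end{equation}
Comparing $p^{k+1}$ with $u$ in \eqref{eq:prox} gives, for $k\ge0$,
\begin{equation}\label{eq:compare}
2\tau_kf_{k+1}+\tau_k^2\sigma_{k+1}^2\le d_k^2,\qquad\text{and hence}\qquad d_{k+1}\le2d_k .
\end{equation}
If $p^k\in U$, then $p^{k+1}=p^k$. Thus the method terminates as soon as it reaches $U$.

\begin{definition}[\cite{BF,LMWY}]
Problem \eqref{eq:P} has \emph{weak sharp minima with modulus} $\alpha>0$ if $f(q)\ge\min f+\alpha\,d_U(q)$ for every $q\in M$.
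\end{definition}

In that case $\alpha d_U(p^n)\le f_n\le\sigma_nd_U(p^n)$, so that
\begin{equation}\label{eq:slope}
n\ge1,\quad p^n\notin U\qquad\Longrightarrow\qquad\sigma_n\ge\alpha .
\end{equation}
For comparison, we first record what the arguments known from linear spaces \cite{Ferris,PI} give on manifolds.

\begin{proposition}\label{pr:classical}
Suppose that \eqref{eq:P} has weak sharp minima with modulus $\alpha$, and that $p^n\notin U$ for some $n\ge1$. Then:
\begin{itemize}
\item[i)] $T_n\le\tau_0+d_U^2(p^0)/(2\tau_0\alpha^2)$;
\item[ii)] if $M$ is a Hadamard manifold, then $\alpha T_n<d_U(p^0)$.
\end{itemize}
\end{proposition}
\begin{proof}
None of $p^0,\dots,p^n$ lies in $U$. By \eqref{eq:slope}, \eqref{eq:descent} and \eqref{eq:compare},
\[
\alpha^2(T_n-\tau_0)\le\sum_{k=1}^{n-1}\tau_k\sigma_{k+1}^2\le f_1\le\frac{d_0^2}{2\tau_0},
\]
which is i). For ii), let $k<n$, $a=p^k$ and $b=p^{k+1}$. Let $c\in U$ be nearest to $b$, and put $\gamma(s)=\exp_b(s\exp_b^{-1}a)$. Since $d_U$ is convex, for $s>0$ we have
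\[
d_U(a)-d_U(b)\ge\frac{d_U(b)-d_U(\gamma(-s))}{s}\ge\frac{d(b,c)-d(\gamma(-s),c)}{s}.
\]
As $s\to0$ the right side tends to $-\langle\exp_b^{-1}a,\exp_b^{-1}c\rangle/d(b,c)$, which is at least $\alpha\tau_k$ by \eqref{eq:vi}. Summing over $k$ gives $d_U(p^0)\ge\alpha T_n+d_U(p^n)>\alpha T_n$.
\end{proof}

The next proposition is the key estimate. It uses neither curvature nor sharpness. For $k\ge1$ and $T\ge0$ define
\[
V_k(T):=d_k^2+2Tf_k+T^2\sigma_k^2 .
\]

\begin{proposition}\label{pr:key}
Let $k\ge1$. Then:
\begin{itemize}
\item[i)] $V_1(T)\le(4+T^2/\tau_0^2)\,d_0^2$ for $T\ge\tau_0$;
\item[ii)] $V_{k+1}(T+\tau_k)\le5V_k(T)$ for $T\ge0$;
\item[iii)] $(1-\tau_k^2/T^2)\,V_{k+1}(T+\tau_k)\le V_k(T)$ for $T>\tau_k$.
\end{itemize}
\end{proposition}
\begin{proof}
Item i) follows from \eqref{eq:compare}, because $T/\tau_0\le T^2/\tau_0^2$. Write $\tau=\tau_k$. By \eqref{eq:descent} and \eqref{eq:compare},
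\begin{align*}
V_{k+1}(T+\tau)&=d_{k+1}^2+\big(2\tau f_{k+1}+\tau^2\sigma_{k+1}^2\big)+2T\big(f_{k+1}+\tau\sigma_{k+1}^2\big)+T^2\sigma_{k+1}^2\\
&\le5d_k^2+2Tf_k+T^2\sigma_k^2,
\end{align*}
which proves ii).

For iii), let $\tilde p$ be given by Proposition~\ref{pr:flow} with $p=p^k$, $\sigma=\sigma_k$ and $t=\tau$. Taking $q=u$ and $q=p^{k+1}$, and using \eqref{eq:descent}, we obtain
\begin{align*}
d^2(\tilde p,u)&\le d_k^2-2\tau f_k+\tau^2\sigma_k^2,\\
d^2(\tilde p,p^{k+1})&\le\tau^2\sigma_{k+1}^2+2\tau(f_{k+1}-f_k)+\tau^2\sigma_k^2\le\tau^2(\sigma_k^2-\sigma_{k+1}^2).
\end{align*}
Put $s=\tau^2/T^2\in(0,1)$. By \eqref{eq:young},
\[
(1-s)d_{k+1}^2\le d_k^2-2\tau f_k+\tau^2\sigma_k^2+(1-s)T^2(\sigma_k^2-\sigma_{k+1}^2).
\]
Since $\tau^2+(1-s)T^2=T^2$, this reads
\begin{equation}\label{eq:half}
(1-s)\big(d_{k+1}^2+T^2\sigma_{k+1}^2\big)\le d_k^2-2\tau f_k+T^2\sigma_k^2 .
\end{equation}
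By \eqref{eq:descent}, the remaining terms of $V_{k+1}(T+\tau)$ satisfy
\[
(1-s)\big(2(T+\tau)f_{k+1}+(2T+\tau)\tau\sigma_{k+1}^2\big)\le2(T+\tau)f_k .
\]
Adding this to \eqref{eq:half} gives iii).
\end{proof}

\begin{corollary}\label{co:V}
For every $n\ge1$ we have $V_n(T_n)\le e^{10\Theta_n}d_0^2$. If $\lambda_k\ge\lambda_->0$ for all $k$, then also $V_n(T_n)\le(4\lambda_0/\lambda_-)^2d_0^2$.
\end{corollary}
\begin{proof}
Since $\theta_0=1$, item i) of Proposition~\ref{pr:key} gives $V_1(T_1)\le5d_0^2\le e^{10\theta_0^2}d_0^2$. Let $k\ge1$. If $\theta_k\le9/20$, then $\tau_k/T_k=\theta_k/(1-\theta_k)<1$ and
\[
\Big(1-\frac{\tau_k^2}{T_k^2}\Big)^{-1}=1+\frac{\theta_k^2}{1-2\theta_k}\le e^{10\theta_k^2}.
\]
If $\theta_k>9/20$, then $5<e^2<e^{10\theta_k^2}$. So item iii) or item ii) gives $V_{k+1}(T_{k+1})\le e^{10\theta_k^2}V_k(T_k)$, and the first claim follows.

For the second, put $\bar\tau=1/\lambda_-$, $S_1=2\bar\tau$ and $S_{k+1}=S_k+\tau_k$. Then $S_k\ge T_k$ and $S_k>\bar\tau\ge\tau_k$, so
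\[
1-\frac{\tau_k^2}{S_k^2}\ \ge\ 1-\frac{\bar\tau\tau_k}{S_k(S_{k+1}-\bar\tau)}\ =\ \frac{1-\bar\tau/S_k}{1-\bar\tau/S_{k+1}} .
\]
The product of the right sides over $1\le k<n$ telescopes and is at least $1-\bar\tau/S_1=1/2$. By items iii) and i),
\[
V_n(T_n)\le V_n(S_n)\le2V_1(2\bar\tau)\le8\Big(1+\frac{\bar\tau^2}{\tau_0^2}\Big)d_0^2\le16\,\frac{\lambda_0^2}{\lambda_-^2}\,d_0^2 .\qedhere
\]
\end{proof}

We turn to lower bounds. The first shows that Proposition~\ref{pr:classical} ii) fails in positive curvature, even for constant parameters.

\begin{proposition}\label{pr:sphere}
Let $\lambda_k=\lambda$ for all $k$, and let $C<2$. Then \eqref{eq:linear} fails for some problem with weak sharp minima on the unit sphere $\mathbb{S}^2$.
\end{proposition}
\begin{proof}
Choose $\ell\in(0,\pi)$ and $\varepsilon\in(0,\pi/2)$ with $\ell>C(\pi/2+\varepsilon)$. Let $\gamma:[0,\ell]\to\mathbb{S}^2$ be a unit speed arc of the equator. Put $f(\gamma(s))=\alpha s$, and $f=+\infty$ off the arc. Then $f$ is convex and lower semicontinuous, and $U=\{\gamma(0)\}$ is sharp with modulus $\alpha$. Let $p^0$ lie on the meridian through $\gamma(\ell)$, at distance $\varepsilon$ from the north pole. Then $d_U(p^0)\le\pi/2+\varepsilon$, and $\gamma(\ell)$ is the unique point of the arc nearest to $p^0$.

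Write $p^k=\gamma(s_k)$ for $k\ge1$. By compactness, $s_1\to\ell$ as $\alpha\to0$. Also $s_{k+1}=\max\{s_k-\alpha/\lambda,0\}$. For small $\alpha$ and $n=\lceil\lambda s_1/\alpha\rceil$ we therefore have $p^n\notin U$ and $\alpha T_n\ge s_1>Cd_U(p^0)$.
\end{proof}

The second lower bound applies to any prescribed parameters with $T_k\to+\infty$.

\begin{proposition}\label{pr:lower}
There is an absolute constant $c_0>0$ with the following property. Suppose that $T_k\to+\infty$, and let $n\ge1$. Then there are a complete smooth metric on $\mathbb{R}^{n+2}$, a real-valued function $f$ convex along all its geodesics, a number $\alpha>0$ with $f\ge\alpha\,d(\cdot,0)$ and $f(0)=0$, a sequence $\{p^k\}$ satisfying \eqref{eq:prox}, and an index $m$, such that
\[
p^m\ne0\qquad\text{and}\qquad\alpha T_m\ge c_0\sqrt{\Theta_n}\;d(p^0,0).
\]
\end{proposition}
\begin{proof}
In this proof ``convex'' means convex along all geodesics, which is a local property.

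\medskip\noindent\emph{Step 1: a surface with a short cut.} Fix smooth functions $\chi,\zeta,\mu,\nu:\mathbb{R}\to[0,1]$ such that:
\begin{itemize}
\item $\chi>0$ on $(0,3)$ and $\chi=0$ elsewhere;
\item $\zeta$ is nondecreasing, $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$;
\item $\mu$ is even, $\mu=0$ on $[-1,1]$ and $\mu'>0$ on $(1,\infty)$;
\item $\nu$ is even, $\nu(y)=1$ for $3\le|y|\le13$, and $\nu(y)=0$ unless $2<|y|<14$.
\end{itemize}
Equip $\mathbb{R}^2$ with the complete metric $\psi^2dx^2+\varphi^2dy^2$, where
\[
\psi(x,y)=1+\chi(x)\mu(y)\in[1,2],\qquad\varphi(x,y)=1-\tfrac12\zeta(x)\nu(y)\in[\tfrac12,1].
\]
Let $\Gamma$ be a shortest geodesic from $a=(0,15)$ to the axis $\{y=0\}$. Let $r$ be its length and $b=(\xi,0)$ its end point. We claim that
\begin{equation}\label{eq:Gamma}
r\le14,\qquad x\le\xi\ \text{ along }\Gamma,\qquad\xi>1 .
\end{equation}
The broken line through $a$, $(2,15)$ and $(2,0)$ has length at most $4+10$, so $r\le14$. Let $x^*$ be the maximum of $x$ on $\Gamma$, and suppose $x^*>\xi$. From a time at which $x=x^*$ onwards, replace $(x(s),y(s))$ by $(x^*,y(s))$. Since $\varphi$ is nonincreasing in $x$, this gives a strictly shorter path to the axis, which is impossible. So $x^*=\xi$. Finally, a path from $a$ to the axis inside $\{x\le1\}$ has length at least $15$, so $x^*>1$.

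\medskip\noindent\emph{Step 2: a convex function on the surface.} For $A>0$ choose an even function $F:\mathbb{R}\to\mathbb{R}$ with $F(0)=0$, whose restriction to $[0,\infty)$ is smooth with nondecreasing derivative, and such that
\[
F'(y)=15e^{Ay}\ \text{ on }(0,14],\qquad F'\ \text{ equals a constant }w\ \text{ on }[15,\infty).
\]
Then $w\ge15$ and $F(y)\ge15|y|$. Regard $F$ as a function on the surface. For $y>0$, the Christoffel symbols with upper index $y$ give
\begin{equation}\label{eq:hess}
\frac{\Hess F}{F'}=\frac{\psi\psi_y}{\varphi^2}\,dx^2-2\,\frac{\varphi_x}{\varphi}\,dx\,dy+\Big(\frac{F''}{F'}-\frac{\varphi_y}{\varphi}\Big)dy^2 .
\end{equation}
The coefficient of $dx^2$ is nonnegative. For $y\notin[2,14]$ we have $\varphi=1$, so the form is positive semidefinite. For $y\in[2,14]$ we have $F''/F'=A$, and $\varphi_y/\varphi$ is bounded. Moreover, in this strip $\varphi_x$ vanishes outside the compact set $[1,2]\times[2,14]$, on which $\psi\psi_y/\varphi^2$ is strictly positive. Hence \eqref{eq:hess} is positive semidefinite for all $y>0$ once $A$ is large enough. Fix such an $A$ and such an $F$; then $w$ is an absolute constant. The half-plane $y<0$ is symmetric, and on $|y|<1$ the metric is Euclidean and $F$ is a convex function of $y$. Thus $F$ is convex on the surface.

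We note two consequences. First, a point $q=(x,y)$ is within distance $|y|$ of the axis, so $d(a,q)\ge r-|y|$ and
\[
F(y)+\tfrac12d^2(a,q)\ge15|y|+\tfrac12r^2+r\big(d(a,q)-r\big)\ge\tfrac12r^2 .
\]
Therefore
\begin{equation}\label{eq:gadget}
b\ \text{ minimizes }\ F+\tfrac12d^2(a,\cdot)\ \text{ on the surface.}
\end{equation}
Second, put $Y(y)=\int_0^y(1-\nu(s)/2)\,ds$. Then $Y'\le\varphi$ everywhere, and for $x>3$ the metric is $dx^2+dY^2$. Hence $F$ is a convex function of the real variable $Y$. Its derivative with respect to $Y$ is $w$ wherever $y\ge15$.

\medskip\noindent\emph{Step 3: the manifold.} For $0\le j<n$ put
\[
\ell_j=\theta_j^2,\qquad w_j=w\ell_j/\tau_j,\qquad x_0=0,\qquad x_{j+1}=x_j+\xi\ell_j ,
\]
so that $x_n=\xi\Theta_n>\Theta_n$. On $M=\mathbb{R}^{n+2}$, with coordinates $(x,y_0,\dots,y_{n-1},z)$, define
\begin{gather*}
\psi_j=\psi\Big(\frac{x-x_j}{\ell_j},\frac{y_j}{\ell_j}\Big),\qquad\varphi_j=\varphi\Big(\frac{x-x_j}{\ell_j},\frac{y_j}{\ell_j}\Big),\\
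F_j=\frac{\ell_j^2}{\tau_j}\,F\Big(\frac{y_j}{\ell_j}\Big),\qquad Y_j=\ell_j\,Y\Big(\frac{y_j}{\ell_j}\Big),
\end{gather*}
and the metric
\[
g=\Big(\prod_j\psi_j^2\Big)dx^2+\sum_j\varphi_j^2\,dy_j^2+dz^2 .
\]
It is complete, since it dominates one quarter of the Euclidean metric.

Each $F_j$ is convex on $(M,g)$. Indeed, $g$ is diagonal, $\varphi_j$ depends only on $x$ and $y_j$, and $y_j$ enters $g$ only through $\psi_j$ and $\varphi_j$. So for $y_j\ne0$ the Hessian of $F_j$ is its Hessian for the surface metric $\psi_j^2dx^2+\varphi_j^2dy_j^2$, with the coefficient of $dx^2$ multiplied by $\prod_{i\ne j}\psi_i^2\ge1$. It is positive semidefinite by Step 2. On $|y_j|<\ell_j$ all Christoffel symbols with upper index $y_j$ vanish, so $y_j$ is affine along geodesics and $F_j$ is convex there too. The coordinate $z$ is affine along all geodesics. Hence, for every $\alpha>0$, the function
\[
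G=\sum_jF_j+\sqrt\alpha\,|z|
\]
is convex on $(M,g)$.

\medskip\noindent\emph{Step 4: the first $n$ iterates.} For $0\le k\le n$ let $p^k$ have coordinates
\[
x=x_k,\qquad y_j=\begin{cases}0,&j<k,\\ 15\ell_j+w_j(T_j-T_k),&j\ge k,\end{cases}\qquad z=\sqrt\alpha\,(2x_n+T_n-T_k).
\]
We claim that, for $k<n$, the point $p^{k+1}$ minimizes $G+d^2(p^k,\cdot)/(2\tau_k)$. Consider the product metric
\[
g_k=\big(\psi_k^2dx^2+\varphi_k^2dy_k^2\big)+\sum_{j\ne k}dY_j^2+dz^2\ \le\ g .
\]
With $g_k$ in place of $g$, the minimization splits over the factors.
\begin{itemize}
\item In the $(x,y_k)$-plane the objective is $\ell_k^2/\tau_k$ times the one in \eqref{eq:gadget}, after translating and rescaling. So $(x_{k+1},0)$ is a minimizer.
\item For $j<k$ the coordinate $y_j$ starts at the minimizer $0$ of $F_j$ and stays there.
\item For $j>k$ the problem is convex in $Y_j$. Its optimality condition holds when $y_j$ decreases by $w_j\tau_k$, because the new value is still at least $15\ell_j$.
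\item Likewise $z$ decreases by $\sqrt\alpha\,\tau_k$ and remains positive.
\end{itemize}
Thus $p^{k+1}$ is a minimizer for $g_k$.

The rescaled copy of $\Gamma$ and the straight segments in the other factors, run at constant speed, form a $g_k$-minimal geodesic from $p^k$ to $p^{k+1}$. Along it $g=g_k$. Indeed, for $j<k$ we have $y_j=0$. For $j>k$ we have $y_j\ge15\ell_j$ and, by \eqref{eq:Gamma}, $x\le x_{k+1}\le x_j$. In both cases $\psi_j=\varphi_j=dY_j/dy_j=1$. So replacing $g_k$ by $g$ leaves the objective unchanged at $p^{k+1}$ and does not decrease it elsewhere. This proves the claim.

\medskip\noindent\emph{Step 5: a sharp minimum.} Define
\[
f=\max\big\{G,\ \alpha|x|+\tfrac12G\big\}.
\]
Let $X=\max_j(x_j+3\ell_j)$, and let $W$ be the closed set of points with $0\le x\le X$ and $|y_j|\ge\ell_j$ for some $j$. Outside $W$ we have $\psi_j=1$ and $\partial_x\varphi_j=0$ for all $j$. So $x$ is affine along geodesics there, and $f$ is locally a maximum of two convex functions. On $W$ we have $G\ge\min_jF_j(\ell_j)>0$, a bound independent of $\alpha$. For small $\alpha$ it follows that $G>2\alpha|x|$ on $W$, so $f=G$ on a neighbourhood of $W$. Hence $f$ is convex for all small $\alpha$.

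From any point $q$ we can reach the origin by first moving the $y_j$ and $z$ to $0$ and then following the $x$-axis. Thus $d(q,0)\le|x|+\sum_j|y_j|+|z|$. Since $F_j\ge15\ell_j|y_j|/\tau_j$, for small $\alpha$ we obtain
\[
f\ge\alpha|x|+\tfrac12G\ge\alpha\,d(\cdot,0),\qquad f(0)=0 .
\]
For $k\le n$ we have $G(p^k)\ge2\alpha x_n\ge2\alpha x_k$, so $f(p^k)=G(p^k)$. As $f\ge G$ everywhere, Step 4 shows that $p^0,\dots,p^n$ satisfy \eqref{eq:prox} for $f$. Also $f(p^n)=2\alpha x_n$. Continue the sequence by \eqref{eq:prox} in any way.

\medskip\noindent\emph{Step 6: the count.} Take $\alpha=x_n/(2T_m)$, where $m>n$ is large; then $\alpha$ is as small as we please. By the Cauchy--Schwarz inequality and \eqref{eq:descent},
\[
d^2(p^n,p^m)\le(T_m-T_n)\sum_{k=n}^{m-1}\tau_k\sigma_{k+1}^2<T_m\,f(p^n)=x_n^2 .
\]
On the other hand $d(p^n,0)\ge x_n$, because $g\ge dx^2$. Therefore $p^m\ne0$.

Since $T_j/\tau_j=(1-\theta_j)/\theta_j$ and $w\ge15$, the $y_j$-coordinate of $p^0$ is
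\[
15\theta_j^2+w\theta_j(1-\theta_j)\le w\theta_j .
\]
The metric induced on the hyperplane $x=0$ is Euclidean. Hence, for large $m$,
\[
d(p^0,0)\le w\sqrt{\Theta_n}+\sqrt\alpha\,(2x_n+T_n)\le2w\sqrt{\Theta_n}.
\]
Finally $\alpha T_m=x_n/2>\Theta_n/2$, so the statement holds with $c_0=1/(4w)$.
\end{proof}

We can now state the main result. Call $C>0$ a \emph{termination constant} for $\{\lambda_k\}$ if \eqref{eq:linear} holds for every complete Riemannian manifold, every problem \eqref{eq:P} on it with weak sharp minima of any modulus $\alpha$, every sequence satisfying \eqref{eq:prox}, and every $n\ge1$.

\begin{theorem}\label{th:main}
Let $\{\lambda_k\}$ be a sequence of positive numbers, and let $\Theta$ be as in \eqref{eq:Theta}.
\begin{itemize}
\item[i)] If $\sum_k1/\lambda_k=+\infty$ and \eqref{eq:P} has weak sharp minima, then the proximal point method terminates after finitely many iterations, on any complete Riemannian manifold.
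\item[ii)] The sequence $\{\lambda_k\}$ has a termination constant if and only if $\Theta<+\infty$. In that case $e^{5\Theta}$ is one. The condition remains necessary if one considers only real-valued convex functions with a unique minimizer on manifolds diffeomorphic to a Euclidean space.
\item[iii)] If $\lambda_k\ge\lambda_->0$ for all $k$, then $4\lambda_0/\lambda_-$ is a termination constant. In particular, if $\lambda_k=\lambda$ for all $k$ and \eqref{eq:P} has weak sharp minima with modulus $\alpha$, the method reaches $U$ in at most
\[
\Big\lceil\frac{4\lambda\,d_U(p^0)}{\alpha}\Big\rceil
\]
iterations. Here $4$ cannot be replaced by any number smaller than $2$.
\end{itemize}
\end{theorem}
\begin{proof}
Item i) follows from Proposition~\ref{pr:classical} i). If $n\ge1$ and $p^n\notin U$, then $d_n>0$ and $\sigma_n\ge\alpha$ by \eqref{eq:slope}, so $\alpha^2T_n^2<V_n(T_n)$. Since $d_0=d_U(p^0)$, Corollary~\ref{co:V} gives the termination constants in ii) and iii). The last sentence of iii) is Proposition~\ref{pr:sphere}.

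It remains to prove necessity in ii). Suppose that $\Theta=+\infty$. Since $\theta_k^2\le\theta_k\le\tau_k/\tau_0$, we have $T_k\to+\infty$. By Proposition~\ref{pr:lower}, a termination constant would be at least $c_0\sqrt{\Theta_n}$ for every $n$, which is impossible.
\end{proof}

\begin{remark}
For $\lambda_k=(k+1)^{-a}$ with $a\ge0$ we have $\theta_k=O(1/k)$, so a termination constant exists. For $\lambda_k=\exp(-k^a)$ with $0<a<1$ we have $\theta_k\sim ak^{a-1}$, so one exists exactly when $a<1/2$. For $\lambda_k=q^k$ with $0<q<1$ we have $\theta_k\to1-q$, and there is none.
\end{remark}

\section{Final Remarks}\label{sec4}
Under the parameter assumptions of \cite{BC}, Theorem~\ref{th:main} gives termination within $\lceil4\lambda_0\lambda_+d_U(p^0)/(\lambda_-\alpha)\rceil$ iterations on every complete manifold. The linear dependence on $d_U(p^0)/\alpha$ is optimal, as $f(x)=\alpha|x|$ on $\mathbb{R}$ shows. For either constant $C$ in the theorem, Corollary~\ref{co:V} keeps the iterates in $\bar B(u,C\,d_U(p^0))$, so the sharpness inequality is needed only on that ball.

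We have not determined the best constant in $[2,4]$ for constant parameters. For general parameters with $T_k\to+\infty$, we only locate it between $c_0\sqrt\Theta$ and $e^{5\Theta}$. The manifolds in Proposition~\ref{pr:lower} have unbounded dimension, and we do not know whether \eqref{eq:Theta} is also necessary in each fixed dimension greater than one. Inexact steps and monotone vector fields are not treated here.

\end{document}
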